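# When Does Disagreement Between Resolutions Measure Prediction Error? Self-Calibration of Multi-Resolution Ensembles of Predictive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-resolution ensemble of predictive processes (MREPP) mixes local low-rank Gaussian process predictors over coarse-to-fine partitions. Its components ignore data contamination, and its weights are fitted for point prediction only. We ask whether its predictive variance nevertheless measures its error. We consider a planar Matérn field of smoothness $\nu$ and approximately centred contamination that is independent of the field and the design. There are $L$ resolutions, with $L$ fixed and diverging size ratios. Each has $o(n^{1/(\nu+1)})$ regular, non-overlapping cells with boundedly many well-spread inducing points, and the partitions are nested if $\nu\ge1$. We prove that, up to an explicit remainder, the generalization error equals the disagreement between resolutions, plus the clean error of the finest one, plus the contamination effect on the coarsest one. For $\nu<1$, the integrated predictive variance is asymptotically never too small, provided some resolution has a smaller error order than the coarsest. For $\nu>1$ this can fail: in an explicit regime, the ratio of variance to error tends to zero with probability $2^{1-L}$ and to infinity otherwise. Under the same proviso, mixing only the best resolution and its neighbours restores calibration for every $\nu$, if consecutive resolutions are not too far apart.

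**Keywords:** Data contamination; Gaussian process; linear pool; stacking; uncertainty quantification.

## 1 Introduction

Gaussian process (GP) regression attaches a variance to every spatial prediction, which is one of the main reasons for using it. We consider the model
$$y(s)=w(s)+\varepsilon(s),\qquad s\in\mathcal S\subset\mathbb R^2,\tag{1}$$
where $w$ is a centred GP with known Matérn covariance $c$ of smoothness $\nu>0$, and $\varepsilon$ is independent $N(0,\tau^2)$ noise with $\tau>0$. We write $\gamma=\nu+1$.

A predictive process (PP; Banerjee et al., 2008) replaces $w$ by its conditional mean given a few inducing points. Bianco and Klein (2026) fit one PP in each cell of a partition, which gives an ensemble of predictive processes (EPP). Their MREPP mixes the EPPs of several coarse-to-fine partitions. The weights minimize squared error on a calibration set, as in stacking (Breiman, 1996).

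Their theory concerns the predictive mean. In their experiments, however, the MREPP also largely keeps its coverage under contamination, while the competing methods lose theirs. This needs an explanation. The variance of a PP with fixed parameters does not depend on the responses, and the stacking criterion never looks at a variance. We ask whether some law ties the variance of the mixture to the error that contamination causes.

Existing theory does not supply one. Linear pools of calibrated forecasts are overdispersed (Gneiting and Ranjan, 2013). When the component variances are unbiased, Knüppel and Krüger (2022) show that the disagreement term adds to this bias, and they propose removing it. For stacked Matérn models, Zhang et al. (2023) give conditions under which the mean squared prediction error tends to the nugget variance. That limit does not resolve the latent error studied here. In classification, Jiang et al. (2022) equate disagreement and error, but they assume calibration.

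Closer in technique are studies of convex combinations of nested projections (Beran and Dümbgen, 1998; Hansen, 2007; Chen et al., 2023). These estimate risk using a known or estimated noise variance. Our criterion, which compares spatial averages of variance and squared error, follows Wahba (1983) and Nychka (1988).

We make three contributions. They hold under the conditions of Section 2.2, which include non-overlapping cells, a fixed number of resolutions, and approximately centred contamination independent of the field and the design.

1. For resolutions with diverging size ratios, we prove an identity between error and disagreement with an explicit remainder (Theorem 1). When the remainder is negligible and contamination dominates the error of the finest resolution but barely affects the coarsest, the disagreement is a ratio-consistent estimator of the realized error. No noise level is estimated.
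2. We find a transition at $\nu=1$. For $\nu<1$, the MREPP is asymptotically never overconfident once some resolution has a smaller error order than the coarsest (Theorem 2). For $\nu>1$, we give a regime in which it is infinitely overconfident with limiting probability $2^{1-L}$, and infinitely underconfident otherwise (Theorem 3).
3. We propose a trimmed MREPP. It is calibrated for every $\nu$ under the same proviso on the coarsest resolution and a bound on the gaps between resolutions (Theorem 4).

Section 2 fixes the setting. Section 3 treats the MREPP, Section 4 treats its trimmed version, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material below.

## 2 Multi-resolution ensembles under contamination

The training data are $y_i+\Delta_i$, $i\le n$, where $y_i$ follows (1) at location $s_i$ and $\Delta$ is the contamination vector. The calibration data are $y'_i+\Delta'_i$, $i\le n'$, at locations $s'_i$. All locations are independent draws from a distribution $F$, independent of the field and the noise. We write $\|\cdot\|$ for the norm of $L^2(F)$, and $X\asymp_pY$ if $X=O_p(Y)$ and $Y=O_p(X)$.

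### 2.1 Predictive mean and variance

Resolution $l=1,\dots,L$ partitions $\mathcal S$ into $K_l$ cells. In the cell containing $s$, let $c_m(s)$, $C_{mm}$ and $C_{mn}$ hold the covariances of the inducing points with $s$, with each other, and with the training locations in the cell. The EPP has mean and latent variance
$$\mu_l(s;y)=c_m(s)\,\Sigma\,C_{mn}\,y,\qquad \Sigma=(C_{mn}C_{mn}^\top+\tau^2C_{mm})^{-1},$$
$$\sigma_l^2(s)=\{c(s,s)-c_m(s)C_{mm}^{-1}c_m(s)^\top\}+\tau^2c_m(s)\,\Sigma\,c_m(s)^\top,\tag{2}$$
where $y$ is restricted to the cell. We abbreviate $\mu_l=\mu_l(\cdot\,;y+\Delta)$.

The weight vector $\hat p$ is any minimizer over the probability simplex of
$$\sum_{i\le n'}\Big\{\sum_lp_l\mu_l(s'_i)-y'_i-\Delta'_i\Big\}^2 .$$
The MREPP has mean $\mu=\sum_l\hat p_l\mu_l$ and latent variance $\sigma^2=\sum_l\hat p_l\{\sigma_l^2+(\mu_l-\mu)^2\}$.

**Definition 1 (Error, disagreement and variance).** With $W_l=\int\sigma_l^2\,dF$, let
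$$R=\|\mu-w\|^2,\qquad D=\sum_l\hat p_l\|\mu_l-\mu\|^2,\qquad V=\int\sigma^2\,dF=\sum_l\hat p_lW_l+D .$$

For a new clean observation, the mean squared prediction error is $\tau^2+R$ and the average reported variance is $\tau^2+V$. The question is how $V$ compares with $R$.

### 2.2 Regularity conditions

Let $h_l=K_l^{-1/2}$. The partitions and inducing points are non-random and depend on $n$.

**Assumption 1 (Design and resolutions).** There is a constant $\kappa$ such that the following hold.

- (A) $\mathcal S$ is compact and convex, the density of $F$ is bounded away from $0$ and $\infty$ on $\mathcal S$, and $n'\asymp n$.
- (B) $L\ge2$ is fixed, $K_1\le\dots\le K_L=o(n^{1/\gamma})$ and $K_2/K_1\to\infty$. Either $K_1=1$ or $K_1\to\infty$.
- (C) The cells of resolution $l$ are convex and do not overlap. Each has diameter at most $\kappa h_l$ and contains a disc of radius $h_l/\kappa$. If $\nu\ge1$, the partitions are nested.
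- (D) Each such cell contains at most $\kappa$ inducing points $t_i$, at mutual distance at least $h_l/\kappa$. For every $s$ in the cell there are $a_i$ with $\sum|a_i|\le\kappa$ and $\pi(s)=\sum a_i\pi(t_i)$ for all polynomials $\pi$ of degree at most $\nu$.

We call the resolutions *separated* if $K_{l+1}/K_l\to\infty$ for every $l<L$.

For $\nu<1$, nesting is not required and the polynomial condition is automatic. In that case (B) also covers the sizes $K_l=n^{\alpha_l}$, $0=\alpha_1<\dots<\alpha_L\le1/2$, used in the simulations of Bianco and Klein.

**Assumption 2 (Contamination).** The pair $(\Delta,\Delta')$ is independent of the field, the locations and the noise. Let $\bar\Delta,\bar\Delta'$ be the averages of the entries. There is a deterministic $\delta=\delta_n\to0$ with
$$\frac{\tau^2}{n}+\frac{\|\Delta\|_2^2}{n^2}\asymp_p\delta^2,\qquad |\bar\Delta|+|\bar\Delta'|+\frac{\|\Delta'\|_2}{n}=O_p(\delta).$$

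This allows a bounded number of outliers of any size $o(n)$, as well as many outliers with random signs. The calibration set may be clean, or as contaminated as the training set. The procedure does not know $\delta$.

Proposition 1 in the Supplementary Material shows that $\|\mu_l-w\|^2\asymp_p\rho_l$, where
$$\rho_l=K_l^{-\nu}+\delta^2K_l .$$
We write $\rho=\min_l\rho_l$. By Lemma 2 there, $W_l\asymp_pK_l^{-\nu}$. Hence the ratio of error to variance of a single EPP diverges whenever $\delta^2K_l^\gamma\to\infty$.

## 3 Self-calibration of the MREPP

### 3.1 An identity between error and disagreement

Two terms from the error decomposition of Bianco and Klein enter the identity. They are the approximation error of the finest resolution and the squared contamination effect on the coarsest:
$$A_L=\|\mu_L(\cdot\,;y)-w\|^2,\qquad C_1^2=\|\mu_1(\cdot\,;\Delta)\|^2 .$$

**Theorem 1.** *Let Assumptions 1–2 hold with separated resolutions, and put $\zeta=\delta K_1^{-\nu/2}+\delta^2K_L^{1/2}$. Then*
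$$R=D+A_L+C_1^2+o_p(\rho)+O_p(\zeta).$$
*If $\zeta=o(\rho)$, then $R\asymp_p\rho$ and $V=O_p(\rho)$.*

The proof is in Supplementary Material B.2. The disagreement accounts for all of the error except the two parts that every resolution shares.

The mechanism is an equipartition. The error of an EPP has an approximation part and a noise part. Two resolutions share the approximation part of the finer one and the noise part of the coarser one, as nested least squares fits do (Hansen, 2007).

Optimality of the weights at the coarsest active resolution makes the average approximation error equal to $R$. Optimality at the finest makes the average noise error equal to $R$. Both statements hold up to the shared parts. The average component error is then $2R$. It also equals $R+D$ by the ambiguity decomposition (Krogh and Vedelsby, 1995).

### 3.2 Rough fields

A one-sided guarantee needs neither separation nor control of the second term of $\zeta$.

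**Theorem 2.** *Let Assumptions 1–2 hold and $\rho=o(\rho_1)$. If $\nu<1$, or more generally if $\delta K_1^{-\nu/2}=o(\rho)$, then*
$$R\le\{1+o_p(1)\}\,V .$$

Thus, for any fixed $t>1$, the $L^2(F)$ ball of radius $t\sqrt V$ around $\mu$ contains $w$ with probability tending to one. If $K_1=1$, the condition $\rho=o(\rho_1)$ only says that the best component is consistent.

**Definition 2 (Self-calibration).** An ensemble is *self-calibrating* if
$$\frac{D+A_L}{R}\to_p1,\qquad R\le\{1+o_p(1)\}V,\qquad V\asymp_pR\asymp_p\rho .$$

**Corollary 1.** *Let Assumptions 1–2 hold with separated resolutions, $\nu<1$, $K_1=1$ and $\delta^2K_L\to0$. Then the MREPP is self-calibrating, and*
$$\sup_{t\ge1}\ t^{2/\gamma}\,F\{s:|\mu(s)-w(s)|>t\sigma(s)\}=O_p(1).$$
*If also $\delta^2K_L^\gamma\to\infty$, then $D/R\to_p1$.*

Both results are proved in Supplementary Material B.3.

**Theoretical and practical implications.** In Corollary 1, $D$ estimates $R-A_L$, which is the loss relative to the finest EPP trained on clean data. The minimized calibration error does not give this information directly, since it includes the unknown mean square of the calibration noise and outliers. Removing the disagreement term, as is advisable for calibrated components, would here discard exactly this estimate.

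### 3.3 Smooth fields

For $\nu>1$, the sampling fluctuation in the weight of a coarse resolution can matter more than the error itself.

**Theorem 3.** *Let Assumption 1 hold with separated resolutions and $\nu>1$. Let the entries of $\Delta,\Delta'$ be independent $N(0,\varsigma_n^2)$, independent of everything else, with $\varsigma_n\ge0$ and $\delta^2=(\tau^2+\varsigma_n^2)/n\to0$. Suppose $\rho=o(\delta K_J^{-\nu/2})$ for some $1\le J<L$. Then there are events $\mathcal A_n$ with $\mathbb P(\mathcal A_n)\to2^{-J}$ such that:*

- *(a) $R/D\to_p0$ on the complement of $\mathcal A_n$;*
- *(b) if $J=L-1$ and $\delta^2K_L^\gamma\to\infty$, then $V/R\to_p0$ on $\mathcal A_n$.*

*In case (b), $V/R$ converges in distribution on $[0,\infty]$ to a variable that is $0$ with probability $2^{1-L}$ and $\infty$ otherwise.*

The proof is in Supplementary Material B.4. Case (b) applies when
$$K_L^{-\gamma/2}\ll\delta\ll K_{L-1}^{-\nu/2}/K_L .\tag{3}$$
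This range is non-empty exactly when $K_{L-1}^\nu=o(K_L^{\nu-1})$.

For one global PP mixed with one EPP, the range is non-empty for every $\nu>1$. The conclusion of Theorem 2 then fails with limiting probability $1/2$. Within (3), each further coarse resolution halves the probability of overconfidence, but only by making the variance far too large.

For any separated resolutions with $K_1=1$, part (a) applies with $J=1$ and $\delta=K_L^{-\gamma/2}$. So Corollary 1 fails for every $\nu>1$.

The threshold is where the smallest possible error order, $\delta^{2\nu/\gamma}$, crosses $\delta$. The order $\delta$ also limits the squared radius of honest nonparametric confidence balls (Li, 1989).

## 4 Trimmed multi-resolution ensembles

The remainder $\zeta$ comes from resolutions far from the best one. This suggests discarding them.

**Definition 3 (Trimmed MREPP).** Let $\hat l$ be the resolution with the smallest calibration error. The trimmed MREPP is the MREPP on the resolutions $\{\hat l-1,\hat l,\hat l+1\}\cap\{1,\dots,L\}$, fitted on the same calibration set.

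**Theorem 4.** *Let Assumptions 1–2 hold with separated resolutions, any $\nu>0$, and $\rho=o(\rho_1)$. Suppose that for all $l<L$,*
$$K_{l+1}=o(K_l^2),\qquad K_{l+1}^{\nu-1}=o(K_l^\nu).\tag{4}$$
*Then the trimmed MREPP is self-calibrating.*

The proof is in Supplementary Material B.5. Trimming needs no new GP fits and keeps the error order of the best resolution. For $K_l=n^{\alpha_l}$ with $\alpha_1>0$, condition (4) reads $\alpha_{l+1}/\alpha_l<2$ if $\nu\le2$, and $\alpha_{l+1}/\alpha_l<\nu/(\nu-1)$ otherwise. Table 1 compares the three cases.

| | MREPP (Corollary 1) | MREPP (Theorem 3) | Trimmed (Theorem 4) |
|---|---|---|---|
| Smoothness | $\nu<1$ | $\nu>1$ | $\nu>0$ |
| Resolutions | $K_1=1$ | $K_{L-1}^\nu=o(K_L^{\nu-1})$ | condition (4) |
| Contamination | $\delta^2K_L\to0$ | Gaussian, range (3) | $\rho=o(\rho_1)$ |
| $V/R$ | between $1-o_p(1)$ and $O_p(1)$ | $0$ or $\infty$ in the limit | between $1-o_p(1)$ and $O_p(1)$ |

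*Table 1: Ratio of variance to error under Assumptions 1–2 with separated resolutions.*

## 5 Discussion

Under the stated conditions, weights fitted for point prediction make the MREPP report the cost of contamination that none of its components models. For rough fields this happens without modification. For smooth fields it can fail, and trimming repairs it.

The results concern the variance of the mixture, not its quantiles. With separated resolutions, one weight often tends to one, and $D$ is produced by small weights on distant components. They therefore support intervals built from the mixture's mean and variance.

Some centring is unavoidable, because a constant shift cannot be separated from the field. Suppose Assumption 2 holds after subtracting a common bounded constant $\beta$ from $\Delta$ and $\Delta'$. By the Cameron–Martin theorem, the law of $w+\beta$ on $\mathcal S$ is contiguous to that of $w$. Theorems 1, 2 and 4 then hold with $w+\beta$ in place of $w$.

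We do not cover overlapping cells, growing $L$, adversarially placed outliers, or $K_L\gtrsim n^{1/\gamma}$. The last restriction means that contamination dominates the clean error only when $\|\Delta\|_2^2/n\to\infty$. We also assume the geometric conditions (C) and (D), and do not derive them for support points. The theory therefore suggests a mechanism for the coverage observed by Bianco and Klein, but it does not cover their exact simulation design.

## Supplementary Material A: The Gram matrix of the errors

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(F)$, and $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_{n'}$ for the training and calibration averages. A subscript $B$ restricts an integral or sum to a cell $B$, without renormalizing. For random $Y$, $O_p(Y)$ means $O_p(1)Y$, and likewise for $o_p$. Bounds are uniform over cells and locations.

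Put $b_l=K_l^{-\nu}=h_l^{2\nu}$ and $\lambda=\tau^2/n$. The assumptions give
$$K_l/n=o(b_l),\qquad\lambda=o(h_l^{2\gamma}),\qquad n^{-1}\lesssim\delta^2=o(\rho_l).$$

The spectral density of $w$ is of exact order $(1+|\omega|^2)^{-\gamma}$. Its reproducing kernel Hilbert space $\mathcal H$ is therefore $H^\gamma(\mathbb R^2)$, with an equivalent norm.

For a cell $B$, let $\mathcal V_B=\operatorname{span}\{c(\cdot,t_i)\}$, and let $I_Bg\in\mathcal V_B$ interpolate $g$ at the $t_i$. Let $\mathcal V_l$ consist of the functions $v$ that agree with some $v_B\in\mathcal V_B$ on each cell $B$ of resolution $l$. Let $P_l$ be the $L^2(F)$ projection onto $\mathcal V_l$. Finally, let $r_l=w-I_Bw$ on $B$.

### A.1 Local approximation

Part (c) of the next lemma is a form of the screening effect (Stein, 2002).

**Lemma 1.** *Let $B$ be a cell of resolution $l$ and $h=h_l$.*

- *(a) For $v=\sum a_ic(\cdot,t_i)$, we have $h^\nu\sum|a_i|\lesssim\|v\|_{\mathcal H}\lesssim h^{-\nu}\sup_B|v|\lesssim h^{-\gamma}\|v\|_B$.*
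- *(b) $\operatorname{Var}r_l(s)\lesssim b_l$, and $\sup_B|g-I_Bg|\lesssim h^\nu\|g\|_{\mathcal H}$ for $g\in\mathcal H$. The variable $Q_l=\|(I-P_l)w\|^2$ satisfies $\mathbb EQ_l\gtrsim b_l$ and $b_l=O_p(Q_l)$.*
- *(c) If $K_l/K_j\to\infty$, then $\sup_B|g-I_Bg|=o(h^\nu)\|g\|_{\mathcal H}$, uniformly over $g\in\mathcal V_{B'}$ and cells $B'$ of resolution $j$. If $K_l\to\infty$, then $\|r_l\|^2=\mathbb E\|r_l\|^2+o_p(b_l)$.*

*Proof.* (a) Take smooth bumps $\psi_i$ of radius $\asymp h$ with $\psi_i(t_k)=\mathbb 1\{i=k\}$. By scaling, $\|\psi_i\|_{\mathcal H}\lesssim h^{-\nu}$. The first inequality follows from $a_i=\langle v,\psi_i\rangle_{\mathcal H}$. The second then follows from $\|v\|_{\mathcal H}^2=\sum a_iv(t_i)$.

For $s\in B$ and $0<\theta\le1$, the set $s+\theta(B-s)$ lies in $B$ and contains a disc of radius $\theta h/\kappa$. The scaled Sobolev inequality gives
$$|v(s)|\lesssim(\theta h)^{-1}\|v\|_B+(\theta h)^\nu\|v\|_{\mathcal H}.$$
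For a small fixed $\theta$, the second inequality lets us absorb the last term into $\sup_B|v|$. This proves the third.

(b) For finitely supported signed measures, put $\langle\Lambda,\Lambda'\rangle_*=\operatorname{Cov}(\Lambda w,\Lambda'w)$. Then $|\Lambda g|\le\|\Lambda\|_*\|g\|_{\mathcal H}$.

Call $\Lambda^0$ *admissible* if it is supported in $B$, has total variation $O(1)$, and annihilates polynomials of degree at most $\nu$. With $d=\lfloor\nu\rfloor+1$, its Fourier transform is $O(\min\{1,|h\omega|^d\})$. Integrating against the spectral density gives $\|\Lambda^0\|_*\lesssim h^\nu$. Splitting the spectral integral at $|\omega|=\theta/h$ and using Cauchy–Schwarz gives, for any $\Lambda'$,
$$|\langle\Lambda^0,\Lambda'\rangle_*|\lesssim h^\nu\big\{\theta^{d-\nu}\|\Lambda'\|_*+(h/\theta)^\nu|\Lambda'|_{TV}\big\}.\tag{5}$$

Let $\Lambda_sg=(g-I_Bg)(s)$. Assumption 1(D) supplies a linear predictor of $w(s)$ whose error functional is admissible. Kriging has minimal variance, so $\|\Lambda_s\|_*\lesssim h^\nu$. This gives the two upper bounds.

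Next place $\dim\mathcal V_B+1$ disjoint bumps of radius $\asymp h$ in $B$. Some combination $\psi$ of them has $\int\psi^2dx=1$, $\|\psi\|_{\mathcal H}\lesssim h^{-\gamma}$, and $\int\psi v\,dx=0$ for all $v\in\mathcal V_B$. Then
$$\|(I-P_l)w\|_B\gtrsim\Big|\int\psi w\,dx\Big|,\qquad 1\le\|\psi\|_{\mathcal H}^2\operatorname{Var}\int\psi w\,dx .$$
Summing over cells gives $\mathbb EQ_l\gtrsim b_l$. As a nonnegative Gaussian quadratic form, $Q_l$ satisfies $\mathbb Ee^{-tQ_l}\le(1+2t\,\mathbb EQ_l)^{-1/2}$. Hence $\mathbb P(Q_l\le\theta\,\mathbb EQ_l)\le e\sqrt\theta$.

(c) Here $h\to0$. Testing $\Lambda_s$ on the $\psi_i$ shows that $|\Lambda_s|_{TV}\lesssim1$. Translate $s$ to the origin. We claim that $\Lambda_sx^\alpha=o(h^{|\alpha|})$ for $|\alpha|\le\nu$.

Let $\chi$ be a smooth compactly supported function equal to one near the origin. For $|\alpha|<\nu$, testing on $\chi x^\alpha$ gives the bound $O(h^\nu)$. For $|\alpha|=\nu$, the functions $\chi(x/\varrho)x^\alpha$ are bounded in $\mathcal H$ and tend weakly to zero as $\varrho\to0$. By Mazur's lemma, finite convex combinations of them have arbitrarily small norm. These combinations equal $x^\alpha$ near the origin, which proves the claim.

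By the claim and Assumption 1(C)–(D), $|\Lambda_s\pi|\le o(1)\max_i|\pi(t_i)|$ for polynomials of degree at most $\nu$. Hahn–Banach gives a measure $\Lambda_s^1$ on the $t_i$, of total variation $o(1)$, such that $\Lambda_s^0=\Lambda_s-\Lambda_s^1$ is admissible.

The kriging error is orthogonal to $\Lambda_s^1$, so $\|\Lambda_s^1\|_*^2=-\langle\Lambda_s^0,\Lambda_s^1\rangle_*$. In particular $\|\Lambda_s^1\|_*\lesssim h^\nu$. Applying (5) with $\theta\to0$ slowly improves this to $\|\Lambda_s^1\|_*=o(h^\nu)$.

For $g\in\mathcal V_{B'}$, let $\Lambda'$ be its coefficient measure. Then $\Lambda_s^0g=\langle\Lambda_s^0,\Lambda'\rangle_*$ and $\|\Lambda'\|_*=\|g\|_{\mathcal H}$. By (a), $|\Lambda'|_{TV}\lesssim h_j^{-\nu}\|g\|_{\mathcal H}$. Taking $\theta=(h/h_j)^{1/2}$ in (5) proves the first assertion.

For fixed $s\ne t$, smoothness of $c$ off the diagonal gives $\langle\Lambda_s^0,\Lambda_t^0\rangle_*=O(h^{2d})$. So $\operatorname{Cov}\{r_l(s),r_l(t)\}=o(b_l)$. By dominated convergence,
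$$\operatorname{Var}\|r_l\|^2=2\iint\operatorname{Cov}\{r_l(s),r_l(t)\}^2\,dF(s)\,dF(t)=o(b_l^2).\qquad\square$$

### A.2 The approximation part

On $\mathcal V_l$, put $|v|_l^2=\sum_B\|v_B\|_{\mathcal H}^2$. Define the symmetric block-diagonal operator $\Gamma_l$ by
$$\langle v,\Gamma_lv\rangle=\|v\|_n^2+\lambda|v|_l^2 .$$
Choose an orthonormal basis $(f_a)$ of $\mathcal V_l$ with each element supported on one cell. By Lemma 1(a), $|f_a|\lesssim K_l^{1/2}$ and $\lambda|v|_l^2=o(\|v\|^2)$.

Bernstein's inequality and a union bound over the $O(K_l)$ block entries give
$$\|\Gamma_l-I\|_{\rm op}=O_p\{(K_l\log n/n)^{1/2}\}+o(1)=o_p(1).$$
Let $\Omega_n$ be the event that, for all $l$, $\|\Gamma_l-I\|_{\rm op}\le1/2$ and every cell $B$ holds at most $2nF(B)$ training points. By the same bounds, $\mathbb P(\Omega_n)\to1$. On $\Omega_n$ we have $\|v\|_n^2\le2\|v\|^2$ for $v\in\mathcal V_l$.

The EPP mean $M_ly=\mu_l(\cdot\,;y)$ minimizes $\|y-v\|_n^2+\lambda|v|_l^2$ over $\mathcal V_l$. Therefore
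$$\langle f,M_ly\rangle=\langle\Gamma_l^{-1}P_lf,\,y\rangle_n .\tag{6}$$
Let $T_lf$ minimize $\|f-v\|^2+\lambda|v|_l^2$. Put
$$u_l=w-M_lw,\qquad u_l^0=w-T_lw,\qquad U_l=\|u_l\|^2 .$$

**Lemma 2.**

- *(a) $\mathbb E\,u_l^0(s)^2\lesssim b_l$ and $\mathbb E\|(T_lw)_B\|_{\mathcal H}^2\lesssim1$. On $\Omega_n$, $\mathbb E\{u_l(s)^2\mid s_1,\dots,s_n\}\lesssim b_l$. Moreover $\|u_l-u_l^0\|^2=O_p(b_lK_l/n)$ and $U_l\asymp_pb_l$.*
- *(b) If $K_l/K_j\to\infty$, then $\langle u_j,u_l\rangle=U_l+o_p(b_l)$.*
- *(c) $W_l\asymp_pb_l$. If $K_l\to\infty$, then $U_l\le W_l+o_p(b_l)$.*

*Proof.* (a) Compare the minimizer $M_lw$ with $I_Bw$. On $\Omega_n$,
$$\tfrac12\|M_lw-I_Bw\|_B^2\le\|r_l\|_{n,B}^2+\lambda\|I_Bw\|_{\mathcal H}^2 .$$
Since $\mathbb E\|I_Bw\|_{\mathcal H}^2=\dim\mathcal V_B$, the right side has conditional mean $O(h_l^{2\gamma})$. The same holds for $T_lw$, with $F$ in place of the empirical measure. Lemma 1(a)–(b) now gives the three moment bounds.

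The normal equations give
$$\langle f_a,\Gamma_l(M_lw-T_lw)\rangle=\langle f_a,u_l^0\rangle_n-\langle f_a,u_l^0\rangle .$$
The right side has mean square $O(b_l/n)$. Summing over $a$ gives the bound on $\|u_l-u_l^0\|^2$. Finally $U_l\ge Q_l$, so $U_l\asymp_pb_l$.

(b) By (a), replacing $u_j,u_l$ by $u_j^0,u_l^0$ changes $\langle u_j,u_l\rangle$ and $U_l$ by $O_p\{(b_lK_l/n)^{1/2}\}=o_p(b_l)$.

Consider $q(f,g)=\langle f,(I-T_l)g\rangle=\sum_Bq_B(f,g)$. Each $q_B$ is symmetric and nonnegative, with
$$q_B(f,f)=\min_{v\in\mathcal V_B}\{\|f-v\|_B^2+\lambda\|v\|_{\mathcal H}^2\}.$$
Taking $v=I_Bw$ gives $\mathbb E\,q_B(w,w)\lesssim h_l^{2\gamma}$. Also
$$\|u_l^0\|^2=q(w,w)-\lambda|T_lw|_l^2=q(w,w)+o_p(b_l),\qquad\langle u_j^0,u_l^0\rangle=q(w,w)-q(T_jw,w).$$
It remains to show that $\mathbb E|q(T_jw,w)|=o(b_l)$.

Suppose $B$ lies in a cell $B'$ of resolution $j$, and put $g=(T_jw)_{B'}$. Taking $v=I_Bg$ and using Lemma 1(c) gives $q_B(g,g)=o(h_l^{2\gamma})\|g\|_{\mathcal H}^2$. By Cauchy–Schwarz and (a), such cells contribute $K_l\,o(h_l^{2\gamma})=o(b_l)$ in total.

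Other cells exist only if $\nu<1$. They lie within $\kappa h_l$ of the boundaries of $K_j$ convex cells of diameter $O(h_j)$, so their total area is $O(h_l/h_j)$. On them we use $q_B(T_jw,w)=q_B(w,w)-\langle u_j^0,u_l^0\rangle_B$. By (a), their contribution is at most of order
$$(h_l/h_j)(b_jb_l)^{1/2}=(h_l/h_j)^{1-\nu}b_l=o(b_l).$$

(c) Integrating (2) gives $W_l=\mathbb E\|r_l\|^2+\lambda\operatorname{tr}\Gamma_l^{-1}$. The first term has exact order $b_l$ by Lemma 1(b), and the second is $O_p(K_l/n)$. If $K_l\to\infty$, Lemma 1(c) gives
$$U_l=q(w,w)+o_p(b_l)\le\|r_l\|^2+o_p(b_l)\le W_l+o_p(b_l).\qquad\square$$

### A.3 The noise part

Let $\xi=\varepsilon+\Delta$, $\xi'=\varepsilon'+\Delta'$, $z_l=M_l\xi$ and $Z_l=\|z_l\|^2$.

The pairs $(s_i,\varepsilon_i)$ are i.i.d. and the procedure is symmetric in the observations. We may therefore permute the entries of $\Delta$ uniformly at random, and independently those of $\Delta'$. Given the unpermuted vectors,
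$$\mathbb E\,\xi\xi^\top\preceq\{\tau^2+n\bar\Delta^2+\|\Delta\|_2^2/(n-1)\}\,I=O_p(n\delta^2)\,I .$$
Hence, for any family $(g_a)$ that depends only on $w$ and the locations,
$$\sum_a\langle g_a,\xi\rangle_n^2=O_p\Big(\delta^2\sum_a\|g_a\|_n^2\Big).\tag{7}$$
Let $f$ depend only on $w$ and the locations, and let $g$ depend only on $w$ and the training data. By (6), (7) and the analogue of (7) for $\xi'$,
$$\langle f,z_l\rangle=O_p(\delta\|f\|),\qquad\langle g,\xi'\rangle_{n'}=O_p(\delta\|g\|).\tag{8}$$

**Lemma 3.** *We have $Z_l=O_p(\delta^2K_l)$ and $\|M_l\varepsilon\|^2=O_p(K_l/n)$. If $K_l\to\infty$, then $Z_l\asymp_p\delta^2K_l$. If $K_l/K_j\to\infty$, then $\langle z_j,z_l\rangle=Z_j+o_p(\delta^2K_j)$.*

*Proof.* The first bound is (7) with $g_a=\Gamma_l^{-1}f_a$. The second is the case $\Delta=0$.

For the lower bound, let $\Phi(s)=\sum_af_a(s)f_a$. If $s\in B$ and $v=c(\cdot,t_1)$, then $\|\Phi(s)\|^2\ge v(s)^2/\|v\|_B^2\gtrsim K_l$. The vectors $Y_i=\Phi(s_i)-P_l1$ are i.i.d. and centred, with covariance at most the identity. For large $n$ they satisfy $\|Y_i\|^2\gtrsim K_l$. We have
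$$\Gamma_lz_l=\bar\xi\,P_l1+n^{-1}\sum_i\xi_iY_i ,$$
and the first term has norm $O_p(\delta)$.

Condition on $\xi$ and put $x=\|\xi\|_2^2/n^2\asymp_p\delta^2$. In the squared norm of the second term, the diagonal part is $\gtrsim xK_l$. The off-diagonal part is centred with variance at most $2x^2\dim\mathcal V_l$, so it is $o_p(xK_l)$. This proves the lower bound.

For the last assertion, let $(f_a)$ now be the basis of $\mathcal V_j$. By (6),
$$\langle f_a,z_l-z_j\rangle=\langle g_a,\xi\rangle_n,\qquad g_a=\Gamma_l^{-1}P_lf_a-\Gamma_j^{-1}f_a .$$
Uniformly in $a$, $\|g_a\|_n\le\|P_lf_a-f_a\|_n+o_p(1)$. Approximate $f_a$ by its interpolant on the fine cells inside its support, and by zero on the other fine cells. Lemma 1(a)–(b) gives
$$\mathbb E\|P_lf_a-f_a\|_n^2=\|P_lf_a-f_a\|^2\lesssim(h_l/h_j)^{2\nu}+h_l/h_j\to0 .$$
By (7), $\|P_j(z_l-z_j)\|^2=o_p(\delta^2K_j)$. Since $z_j\in\mathcal V_j$, Cauchy–Schwarz completes the proof. $\square$

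### A.4 Population and calibration Gram matrices

Let $e_l=\mu_l-w=z_l-u_l$, and put
$$G_{jl}=\langle e_j,e_l\rangle,\qquad\hat G_{jl}=\langle e_j,e_l\rangle_{n'}-\langle e_j+e_l,\xi'\rangle_{n'} .$$
On the simplex, the average calibration error is $p^\top\hat Gp+\|\xi'\|_{n'}^2$.

**Proposition 1.** *We have $G_{ll}\asymp_p\rho_l$. If $j=l$ or $K_l/K_j\to\infty$, then*
$$G_{jl}=U_l+Z_j-\langle u_j,z_l\rangle-\langle u_l,z_j\rangle+o_p(\rho_j\wedge\rho_l).\tag{9}$$
*For all $j\le l$,*
$$\hat G_{jl}=G_{jl}-\langle e_j+e_l,\xi'\rangle_{n'}+o_p\big(\rho_j\wedge\rho_l+\delta b_j^{1/2}\big).\tag{10}$$

*Proof.* Lemmas 2–3 give $G_{ll}=O_p(\rho_l)$. The reverse bound follows from $G_{ll}\ge Q_l$ and $Z_l\le2G_{ll}+2U_l$. For $K_l=1$ the first of these suffices, because $\delta\to0$.

Equation (9) follows from Lemmas 2(b) and 3, since $b_l+\delta^2K_j\le\rho_j\wedge\rho_l$.

Given $w$ and the training data, Chebyshev's inequality gives $\langle e_j,e_l\rangle_{n'}-G_{jl}=O_p(n^{-1/2}\|e_je_l\|)$. Given the training locations, the $u_l$ are jointly Gaussian and independent of the $z_l$. So Lemmas 2(a) and 3 give
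$$\|u_ju_l\|=O_p\{(b_jb_l)^{1/2}\},\qquad\|u_jz_l\|+\|u_lz_j\|=O_p\{\delta(b_jK_l)^{1/2}\}.$$
Lemma 1(a) gives $\|z_jz_l\|\lesssim(K_jZ_jZ_l)^{1/2}=O_p(\delta^2K_jK_l^{1/2})$.

Multiply these three bounds by $n^{-1/2}$. The first becomes $o_p(\delta b_j^{1/2})$ if $K_l\to\infty$, and $o_p(\rho_1)$ if $K_l=1$. The second becomes $o_p(\delta b_j^{1/2})$, and the third becomes $o_p(\delta^2K_j)$. This proves (10). $\square$

## Supplementary Material B: Proofs of the main results

### B.1 Optimality conditions

Write $\bar\rho=\sum\hat p_l\rho_l\ge\rho$, $\bar U=\sum\hat p_lU_l$ and $\bar Z=\sum\hat p_lZ_l$.

By (8), the cross terms in (9)–(10) are $O_p(\delta\rho_j^{1/2}+\delta\rho_l^{1/2})$. Also $\delta\rho_l^{1/2}=o(\rho_l)$. Hence, in either order of $j$ and $l$, both
$$\hat G_{jl}-G_{jl}\qquad\text{and}\qquad G_{jl}-U_{j\vee l}-Z_{j\wedge l}$$
are $o_p(\rho_l)+O_p(\delta\rho_j^{1/2})$. For the second difference we need the pair to be covered by (9). In particular,
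$$\hat p^\top\hat G\hat p=R+o_p(\bar\rho).$$
The ambiguity decomposition gives
$$R+D=\sum_l\hat p_lG_{ll}=\bar U+\bar Z+o_p(\bar\rho)\asymp_p\bar\rho .\tag{11}$$
Comparing $\hat p$ with the vertex that minimizes $\rho_l$ gives
$$R\le O_p(\rho)+o_p(\bar\rho).\tag{12}$$

A minimizer over the simplex satisfies $(\hat G\hat p)_j\ge\hat p^\top\hat G\hat p$, with equality if $\hat p_j>0$. Therefore
$$R\le\sum_l\hat p_l(U_{j\vee l}+Z_{j\wedge l})+o_p(\bar\rho)+O_p(\delta\rho_j^{1/2}),\quad\text{with equality on }\{\hat p_j>0\}.\tag{13}$$
This holds for $j=1$ under Assumption 1, and for every $j$ if the resolutions are separated.

### B.2 Proof of Theorem 1

Let $\mathfrak e$ denote any term of order $o_p(\bar\rho)+O_p(\zeta)$. Note that $\delta\rho_j^{1/2}\le\zeta$ for all $j$.

Add (13) for $j=1$ and $j=L$, and use (11). This gives
$$R\le D+U_L+Z_1+\mathfrak e .$$
Now let $j$ and $k$ be the smallest and largest indices with positive weight. They take finitely many values, so the equality case of (13) gives
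$$R=\bar U+Z_j+\mathfrak e,\qquad R=U_k+\bar Z+\mathfrak e .$$
Adding these yields $R=D+U_k+Z_j+\mathfrak e$. By Lemmas 2–3 and separation, $U_k\ge U_L$ and $Z_j\ge Z_1$ with probability tending to one. Thus
$$R=D+U_L+Z_1+\mathfrak e .\tag{14}$$

In particular $R+D\le2R+\mathfrak e$. With (11)–(12), this gives $\bar\rho=O_p(\rho+\zeta)$. So $\mathfrak e=o_p(\rho)+O_p(\zeta)$.

Next, $b_L\le\rho$ and $\delta^2K_1\le\rho$, so $U_L$ and $Z_1$ are $O_p(\rho)$. Also $\|M_l\varepsilon\|^2=o_p(b_L)$ for every $l$. Hence $A_L=U_L+o_p(\rho)$ and $C_1^2=Z_1+o_p(\rho)$, which proves the identity.

If $\zeta=o(\rho)$, then $\bar\rho\asymp_p\rho$. Combining (11) with $R+D\le2R+o_p(\rho)$ gives $R\asymp_p\rho$. Lemma 2(c) and (11) give $V=O_p(\rho)$. $\square$

### B.3 Proofs of Theorem 2 and Corollary 1

For every $l$,
$$\rho_l\ge b_l^{1/\gamma}(\delta^2K_l)^{\nu/\gamma}=\delta^{2\nu/\gamma}.$$
So $\nu<1$ implies $\delta=o(\rho)$, and it suffices to treat the general condition of Theorem 2.

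Since $\rho=o(\rho_1)$, the minimum defining $\rho$ is eventually attained at some $l\ge2$. Hence $\delta^2K_1=o(\rho)$ and $\delta\rho_1^{1/2}=o(\rho)$. Inequality (13) with $j=1$ becomes
$$R\le\bar U+o_p(\bar\rho).\tag{15}$$
For $l\ge2$, Lemma 2(c) bounds $U_l$ by $W_l+o_p(b_l)$.

For $l=1$, (9) and the triangle inequality give
$$\hat p_1U_1\le\hat p_1G_{11}+o_p(\bar\rho)\le\{D^{1/2}+(\hat p_1R)^{1/2}\}^2+o_p(\bar\rho).$$
By (12) and $\rho=o(\rho_1)$, we have $\hat p_1R=o_p(\bar\rho)$. So $\hat p_1U_1\le D+o_p(\bar\rho)$.

With (11), we obtain $R\le V+o_p(R+D)$. Since $D\le V$, Theorem 2 follows.

Under the conditions of Corollary 1, $\rho\le\rho_L\to0$, $\zeta=O(\delta)=o(\rho)$ and $C_1^2=o_p(\rho)$. Theorems 1–2 then give self-calibration. If $\delta^2K_L^\gamma\to\infty$, then $b_L=o(\rho)$. So $A_L=o_p(R)$ and $D/R\to_p1$.

For the tail bound, (15) and $\bar\rho\asymp_pR$ give $R=O_p(\sum\hat p_lb_l)$. Suppose $s$ is at distance at least $\theta h_l$ from the inducing points of resolution $l$. Testing $\Lambda_s$ on a bump of radius $\theta h_l$ centred at $s$ gives $\sigma_l^2(s)\gtrsim\theta^{2\nu}b_l$.

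This holds for all $l$ outside a set of $F$-measure $O(\theta^2)$. By Markov's inequality,
$$F\{|\mu-w|>t\sigma\}\lesssim\theta^2+O_p(1)\,t^{-2}\theta^{-2\nu},$$
where the $O_p(1)$ factor does not depend on $t$ or $\theta$. Take $\theta=t^{-1/\gamma}$. $\square$

### B.4 Proof of Theorem 3

Assumption 2 holds with the stated $\delta$. For $j\le J$, put $x_j=\delta b_j^{1/2}$. Then $\rho\ll x_j\ll\rho_j$, so the minimum defining $\rho$ is eventually attained at some $l>J$. It follows that $\delta^2K_j\le\rho$ and $b_j\sim\rho_j\gg\rho$.

Define
$$X_j=\langle u_j^0,\xi'\rangle_{n'}-\langle u_j^0,\xi\rangle_n,\qquad\mathcal A_n=\Big\{\min_{j\le J}X_j>0\Big\}.$$
Given $w$ and all locations, $(X_j)$ is centred Gaussian with covariances
$$\delta^2\big\{\langle u_j^0,u_k^0\rangle_n+(n/n')\langle u_j^0,u_k^0\rangle_{n'}\big\}.$$
Both empirical products equal $\langle u_j^0,u_k^0\rangle+O_p\{(b_jb_k/n)^{1/2}\}$. By Lemma 2, the variances are $\asymp_px_j^2$ and the correlations tend to zero in probability. Hence $|X_j|\asymp_px_j$ and $\mathbb P(\mathcal A_n)\to2^{-J}$.

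Fix $j\le J<l$. The partitions are nested, so we may interpolate $w$ and $T_jw$ on each cell of resolution $l$. Lemmas 1(b) and 2(a) give $\mathbb E\|(I-P_l)u_j^0\|^2\lesssim b_l$. The same bound holds for $\|\cdot\|_n$, because this function does not depend on the locations. Together with Lemma 2(a) and $\|\Gamma_l-I\|_{\rm op}=o_p(1)$, this gives
$$\|\Gamma_l^{-1}P_lu_j-u_j^0\|_n=o_p(b_j^{1/2}).$$
By (6)–(8), it follows that $\langle u_j,\xi'\rangle_{n'}-\langle u_j,z_l\rangle=X_j+o_p(x_j)$. The remaining terms in (9)–(10) are $O_p(\rho_l)+o_p(x_j)$. So
$$\hat G_{jl}=X_j+o_p(x_j)+O_p(\rho_l),\qquad j\le J<l.\tag{16}$$

(a) For $l\le J$, Section B.1 gives $\hat G_{jl}=O_p(\rho_l+x_j)$. Also $\sum_{l\le J}\hat p_l\le\bar\rho/b_J$. The optimality condition at $j$ and $R\ge0$ therefore yield
$$0\le X_j+o_p(x_j)+O_p\{\bar\rho\,(1+x_j/b_J)\}.$$
On $\{X_j<0\}$, this forces $\min(x_j,b_J)=O_p(\bar\rho)$, and hence $\rho=o_p(\bar\rho)$. Then (12) gives $R=o_p(\bar\rho)$, and (11) gives $R/D\to_p0$.

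(b) Here $\rho=\rho_L$ eventually, and $\hat G_{LL}=O_p(\rho)$. By (16), $\hat G_{jL}>\hat G_{LL}$ for all $j<L$ on $\mathcal A_n$, apart from an event of vanishing probability. The calibration error is convex in $p$, so its unique minimizer then has $\hat p_L=1$. Consequently
$$V/R=W_L/G_{LL}=O_p(b_L/\rho_L)\to_p0 .$$
The final statement follows from (a), (b) and $V\ge D$. $\square$

### B.5 Proof of Theorem 4

It suffices to argue along subsequences on which every $\rho_l/\rho$ converges in $[1,\infty]$. By Section B.1, $\hat G_{ll}=\{1+o_p(1)\}G_{ll}\asymp_p\rho_l$. So with probability tending to one, $\hat l$ lies in the finite set $\{l:\rho_l=O(\rho)\}$, which excludes $l=1$.

Fix $l$ in this set and put $k=\min(l+1,L)$. It is enough to prove self-calibration for the non-random collection of resolutions $l-1,\dots,k$. This collection satisfies Assumption 1, and its smallest error order is $\asymp\rho$. By (4), its remainder in Theorem 1 is
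$$\delta K_{l-1}^{-\nu/2}+\delta^2K_k^{1/2}=o\big\{(b_l\,\delta^2K_l)^{1/2}+\delta^2K_l\big\}=o(\rho).$$
Also $Z_{l-1}=O_p(\delta^2K_{l-1})=o_p(\rho)$. Theorem 1 and (14) give
$$R=D+U_k+o_p(\rho),\qquad R\asymp_p\rho,\qquad V=O_p(\rho).$$

If $k=L$, then $U_k=A_L+o_p(\rho)$. Otherwise $k=l+1$, and both $U_k$ and $A_L$ are $o_p(\rho)$. In either case $(D+A_L)/R\to_p1$.

By Lemma 2(c) and separation, $W_k$ is the smallest of $W_{l-1},\dots,W_k$ with probability tending to one, and $U_k\le W_k+o_p(\rho)$. Hence $R\le V+o_p(R)$, which gives the remaining parts of Definition 2. $\square$
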